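\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Qm}{\mathcal{Q}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\sos}{\mathrm{sos}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Convergence of SDP relaxations for LSIPP]
{A short proof of the convergence of SDP relaxations for linear semi-infinite polynomial programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guo and Sun proved that a hierarchy of semidefinite programming relaxations for linear semi-infinite polynomial programming converges, and they estimated its rate. Their proofs quote Putinar's Positivstellensatz and the degree bounds of Nie and Schweighofer. We give a direct proof which uses neither. We write down a positivity certificate with differentiable multipliers in closed form and truncate their Chebyshev series. This one construction gives the convergence theorem and a polynomial rate, from which both estimates of Guo and Sun follow.
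\end{abstract}

\maketitle

\section{Introduction}

Let $c\in\RR^m$, and let $a_1,\ldots,a_m$, $b$ and $g_1,\ldots,g_s$ be real polynomials in $Y=(Y_1,\ldots,Y_n)$. These data define the \emph{linear semi-infinite polynomial programming} (LSIPP) problem
\begin{equation}\label{eq:P}
\left\{
\begin{aligned}
p^*:=\inf_{x\in\RR^m}&\ c^Tx\\
\text{s.t.}&\ f_x(y):=a(y)^Tx+b(y)\ge0,\quad\forall y\in S,
\end{aligned}\right.
\end{equation}
with index set
\[
S:=\{y\in\RR^n\mid g_1(y)\ge0,\ldots,g_s(y)\ge0\}.
\]
Throughout, $p^*$ is finite. Requiring $f_x$ to lie in the $k$-th truncated quadratic module of $G=\{g_1,\ldots,g_s\}$ gives a \emph{semidefinite programming} (SDP) problem with value $p_k^{\sos}$. The main theorem of Guo and Sun \cite[Theorem~3.3]{GS} states that $p_k^{\sos}$ decreases to $p^*$ under the Archimedean and Slater conditions. For bounded feasible sets, they also bound the error by a negative power of $\log k$ \cite[Theorems~3.10 and~3.13]{GS}.

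The arguments in \cite{GS} are reductions to three outside results: Putinar's Positivstellensatz \cite{Put}, its effective version \cite{NS}, and the Lipschitz stability of semi-infinite programs \cite{GL}. The convergence theorem in fact contains Putinar's theorem, as one sees by minimizing $x\in\RR$ subject to $f+x\ge0$ on $S\ne\emptyset$, where $f>0$ on $S$. The work in a complete proof is therefore the construction of sum of squares certificates, and this is the part we simplify.

Several approaches to such certificates are known. Putinar \cite{Put} used a separation argument and the spectral theorem. The algebraic proofs of Jacobi \cite{Jac} and Marshall \cite{Mar} use Zorn's lemma. None of these gives a rate. Schweighofer \cite{Sch} and Averkov \cite{Ave} gave elementary proofs in three stages: add a polynomial penalty to $f$, apply P\'olya's theorem, and convert the resulting products into elements of the quadratic module. Nie and Schweighofer \cite{NS} made this approach quantitative. Polynomial degree bounds were obtained in \cite{BM,BMP,HVZ}, each time by reduction to a separate effective Positivstellensatz on a cube or a simplex; see \cite{STL} for applications to generalized moment problems. The optimal dependence on the minimum of $f$ was recently found by Zhao and Gan \cite{ZG} and announced, with formal verification, in \cite{TB}.

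In this paper, we start from the identity
\begin{equation}\label{eq:idea}
f-1=\Bigl(\sqrt{f-1-\textstyle\sum_{j=1}^su_j^2g_j}\,\Bigr)^2+\sum_{j=1}^su_j^2g_j,
\qquad u_j=\lambda\max\{0,-g_j\}^{n+2}.
\end{equation}
If $f\ge3$ on $S$ and $\lambda$ is large, the radicand is at least $1$ on a box containing $S$. We truncate the Chebyshev series of the $s+1$ functions being squared, and the spare constant $1$ absorbs the error. This has three advantages. First, no Positivstellensatz on a cube or a simplex is needed, and no products of the $g_j$ have to be removed. Second, the rate needs no second construction, since it is read off from the point of truncation. Third, no stability theory for \eqref{eq:P} is used.

Besides elementary Fourier series, we quote two textbook facts. The Krivine--Stengle theorem serves only to pass from the definition of the Archimedean property in \cite{GS} to its usual form with a ball constraint. The \L ojasiewicz inequality serves only for the rate. The results quoted in \cite{GS} rely on both facts as well.

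The ingredients have precedents. Truncating a non-polynomial certificate and absorbing the error is the method of Bach and Rudi \cite{BR} for trigonometric polynomials, and of Zhao and Gan \cite[Section~3]{ZG}, which is the closest earlier work. Zhao and Gan truncate Taylor series, so their multipliers must be analytic on a complex polydisc, and constructing them takes \cite[Sections~4--6]{ZG}. The Chebyshev form of the absorption step, Lemma~\ref{lem:absorb}, is due to Gribling, de Klerk and Vera \cite{GKV}. Penalties controlled by the \L ojasiewicz inequality appear in \cite{NS} and, in a form close to ours, in \cite[Proposition~1]{HVZ}. Non-polynomial certificates for positive functions are classical in real analytic geometry \cite{ABF}. The step towards a Slater point is the one in \cite{GS}. What is new here, as far as we know, is the observation that the explicit identity \eqref{eq:idea} is already regular enough to be truncated. Our rate is better than that of \cite{GS}, but we claim no improvement on the rates that follow from \cite{HVZ,TB,ZG}.

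Section~\ref{sec:pre} fixes notation and proves two known lemmas. Section~\ref{sec:main} proves the convergence theorem and then the rate estimates. Section~\ref{sec:con} concludes.

\section{Notation and Preliminaries}\label{sec:pre}

\subsection{Sums of squares and semialgebraic sets}

Write $\Sigma^2$ for the cone of sums of squares in $\RR[Y]$, put $g_0:=1$, and let
\[
\Qm_k(G):=\Bigl\{\sum_{j=0}^s\sigma_jg_j\ \Big|\ \sigma_j\in\Sigma^2,\ \deg(\sigma_jg_j)\le2k\Bigr\},
\qquad \Qm(G):=\bigcup_k\Qm_k(G).
\]
These are convex cones of polynomials nonnegative on $S$, and $q^2\Qm_k(G)\subseteq\Qm_{k+\deg q}(G)$ for every nonzero $q\in\RR[Y]$. As in \cite{GS}, we call $\Qm(G)$ \emph{Archimedean} if it contains a polynomial $\psi$ for which $\{\psi\ge0\}$ is compact. The two facts we quote are the following.

\begin{theorem}[{Krivine--Stengle; \cite[Corollary~4.4.3]{BCR}}]\label{th:KS}
If $v,\psi\in\RR[Y]$ and $v>0$ on $\{\psi\ge0\}$, then $wv=1+q$ for some $w,q\in\Sigma^2+\psi\Sigma^2$.
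\end{theorem}

\begin{theorem}[{\L ojasiewicz; \cite[Corollary~2.6.7]{BCR}}]\label{th:Loj}
Let $V\ge0$ be a continuous semialgebraic function on a compact semialgebraic set $B$, with zero set $Z\ne\emptyset$. Then there are $\eta,\nu>0$ such that $V(y)\ge\eta\operatorname{dist}(y,Z)^\nu$ for all $y\in B$.
\end{theorem}

\subsection{Chebyshev series}

Let $R\ge1$ and $B:=[-R,R]^n$. For a real function $u$ of class $C^{n+1}$ near $B$, let $\hat u_\alpha$, $\alpha\in\ZZ^n$, be the Fourier coefficients of $u(R\cos\theta_1,\ldots,R\cos\theta_n)$. We use the norms
\[
\|u\|_A:=\sum_{\alpha\in\ZZ^n}|\hat u_\alpha|,\qquad
\|u\|_C:=\max_{\|\beta\|_1\le n+1}\ \max_{y\in B}|\partial^\beta u(y)|.
\]
Multiplying functions convolves their coefficients, so $\|uv\|_A\le\|u\|_A\|v\|_A$.

The Chebyshev polynomials are defined by $T_l(\cos\theta)=\cos l\theta$ and $U_{l-1}(\cos\theta)\sin\theta=\sin l\theta$. Put
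\[
T_\alpha:=\prod_{i=1}^nT_{|\alpha_i|}(Y_i/R),\qquad
\Pi_Nu:=\sum_{\|\alpha\|_1\le N}\hat u_\alpha T_\alpha .
\]
Since the cosine is even, $\hat u_\alpha$ is real and does not depend on the signs of the $\alpha_i$. So $\Pi_Nu$ is a real polynomial of degree at most $N$, and the substitution $Y_i=R\cos\theta_i$ turns it into the Fourier partial sum over $\|\alpha\|_1\le N$. In particular, $\|\Pi_Nu\|_A\le\|u\|_A$, and $\Pi_Nh=h$ for every polynomial $h$ of degree at most $N$.

For $\alpha\ne0$, integrate by parts $n+1$ times in a variable $\theta_i$ with $|\alpha_i|$ maximal. This bounds $|\hat u_\alpha|$ by a constant times $\|u\|_C\|\alpha\|_1^{-n-1}$. There are $O(l^{n-1})$ indices with $\|\alpha\|_1=l$, so summation gives
\begin{equation}\label{eq:tail}
\|u\|_A\le C_0\|u\|_C,\qquad \|u-\Pi_Nu\|_A\le\frac{C_0}{N}\|u\|_C\quad(N\ge1),
\end{equation}
where $C_0$ depends only on $n$ and $R$.

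\begin{lemma}[cf.\ \cite{GKV}]\label{lem:absorb}
If $R^2-\|Y\|_2^2\in\Qm_{k_0}(G)$, then $\|h\|_A+h\in\Qm_{D+k_0}(G)$ for every polynomial $h$ of degree at most $D$.
\end{lemma}

\begin{proof}
Adding squares and scaling gives $1-Y_i^2/R^2\in\Qm_{k_0}(G)$. Let $\|\alpha\|_1\le D$ and $t_i:=T_{|\alpha_i|}(Y_i/R)$. Then $1-t_i^2=(1-Y_i^2/R^2)\,U_{|\alpha_i|-1}(Y_i/R)^2$, and hence
\[
2(1\pm T_\alpha)=(1\pm T_\alpha)^2+\sum_{i=1}^n(t_1\cdots t_{i-1})^2(1-t_i^2)\in\Qm_{D+k_0}(G).
\]
The polynomial $\|h\|_A+h=\sum_{\|\alpha\|_1\le D}(|\hat h_\alpha|+\hat h_\alpha T_\alpha)$ is a nonnegative combination of these.
\end{proof}

The next lemma, whose argument is that of Berr and W\"ormann \cite{BW}, supplies the hypothesis of Lemma~\ref{lem:absorb}. Its conclusion is often taken as the definition of the Archimedean property.

\begin{lemma}\label{lem:ball}
If $\Qm(G)$ is Archimedean, then $R^2-\|Y\|_2^2\in\Qm(G)$ for some $R\ge1$.
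\end{lemma}

\begin{proof}
The cone $P:=\Sigma^2+\psi\Sigma^2\subseteq\Qm(G)$ is closed under multiplication. Choose $\rho\ge1$ such that $v:=\rho-\|Y\|_2^2>0$ on $\{\psi\ge0\}$. With $w,q\in P$ from Theorem~\ref{th:KS}, we have $(1+q)v=wv^2\in P$. Lemma~\ref{lem:absorb}, applied to the single generator $v$, gives $M\ge0$ with $2M-q\in\Sigma^2+v\Sigma^2$. Hence $(1+q)(2M-q)\in P$, and
\[
\rho(1+M)^2-\|Y\|_2^2=(1+q)v+q\|Y\|_2^2+\rho(1+q)(2M-q)+\rho(q-M)^2
\]
lies in $P$.
\end{proof}

\section{SDP relaxations of LSIPP}\label{sec:main}

In this section $\Qm(G)$ is Archimedean. We fix $R\ge1$ and $k_0$ with $R^2-\|Y\|_2^2\in\Qm_{k_0}(G)$, so that $S\subseteq B=[-R,R]^n$. The numbers $n$, $R$, $k_0$ and $d:=\max_j\deg g_j$ count as constants depending only on $G$.

\subsection{Convergence of the SDP relaxations}

Let $\FF$ be the feasible set of \eqref{eq:P}. With the convention $\inf\emptyset=+\infty$, define
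\[
p_k^{\sos}:=\inf\{c^Tx\mid f_x\in\Qm_k(G)\},\qquad
p^{\sos}:=\inf\{c^Tx\mid f_x\in\Qm(G)\}.
\]
Then $p_k^{\sos}\ge p_{k+1}^{\sos}\ge p^{\sos}\ge p^*$. A \emph{Slater point} is a point $\bar x$ with $f_{\bar x}>0$ on $S$. Given one, we fix $r>0$ with $f_{\bar x}\ge r$ on the compact set $S$, for instance $r=\min_Sf_{\bar x}$ if $S\neq\emptyset$.

We first construct the certificates. The statement is Putinar's \cite{Put}; the proof is the main point of this paper.

\begin{prop}\label{prop:cert}
Every polynomial $f$ that is positive on $S$ lies in $\Qm(G)$.
\end{prop}

\begin{proof}
After scaling, $f\ge3$ on $S$. The functions
\[
\varphi_j:=\max\{0,-g_j\}^{n+2},\qquad
V:=-\sum_{j=1}^s\varphi_j^2g_j=\sum_{j=1}^s\max\{0,-g_j\}^{2n+5}
\]
are of class $C^{n+1}$, and $V\ge0$ vanishes exactly on $S$. Thus $V$ is positive on the compact set $E:=\{y\in B\mid f(y)\le2\}$, and there is $\lambda>0$ with
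\begin{equation}\label{eq:F}
F:=f-1+\lambda^2V\ge1\quad\text{on }B.
\end{equation}
The functions $u_0:=\sqrt F$ and $u_j:=\lambda\varphi_j$, $1\le j\le s$, are of class $C^{n+1}$ near $B$, and $f-1=\sum_{j=0}^su_j^2g_j$ there. Put
\begin{equation}\label{eq:N}
N:=\Bigl\lceil2C_0^2\sum_{j=0}^s\|u_j\|_C^2\,\|g_j\|_A\Bigr\rceil,\qquad
q_j:=\Pi_Nu_j,\qquad h:=f-1-\sum_{j=0}^sq_j^2g_j .
\end{equation}
Then $h$ is a polynomial of degree at most $\deg f+2N+d$. On $B$ it equals $\sum_j(u_j-q_j)(u_j+q_j)g_j$, so \eqref{eq:tail} gives
\[
\|h\|_A\le\sum_{j=0}^s\frac{C_0\|u_j\|_C}{N}\cdot2C_0\|u_j\|_C\cdot\|g_j\|_A\le1 .
\]
By Lemma~\ref{lem:absorb},
\begin{equation}\label{eq:deg}
f=(1+h)+\sum_{j=0}^sq_j^2g_j\in\Qm_{\deg f+2N+d+k_0}(G),
\end{equation}
as required.
\end{proof}

\begin{theorem}[{\cite[Theorems~3.2 and~3.3]{GS}}]\label{th:conv}
Let $\Qm(G)$ be Archimedean and let \eqref{eq:P} have a Slater point $\bar x$. Then $p^{\sos}=p^*$, and $p_k^{\sos}$ decreases to $p^*$ as $k\to\infty$.
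\end{theorem}

\begin{proof}
For $x\in\FF$ and $0<\delta\le1$, the point $x_\delta:=(1-\delta)x+\delta\bar x$ satisfies
\begin{equation}\label{eq:mix}
f_{x_\delta}\ge\delta r\ \text{ on }S,\qquad c^Tx_\delta=c^Tx+\delta\,c^T(\bar x-x).
\end{equation}
By Proposition~\ref{prop:cert}, $p^*\le p^{\sos}\le\lim_kp_k^{\sos}\le c^Tx_\delta$. Let $\delta\to0$ and take the infimum over $x\in\FF$.
\end{proof}

\subsection{Convergence rate analysis}

To obtain a rate, we only have to bound the number $N$ in \eqref{eq:N}.

\begin{prop}\label{prop:deg}
Let $S\ne\emptyset$. There is $\ell>0$, depending only on $G$, such that every polynomial $f$ with $f\ge\mu>0$ on $S$ lies in $\Qm_k(G)$ for all $k\ge\deg f+(3\|f\|_C/\mu)^\ell$.
\end{prop}

\begin{proof}
Scale $f$ so that $\mu=3$, and keep the notation of the proof of Proposition~\ref{prop:cert}. Put $K:=\|f\|_C$; then $K\ge3$ because $\emptyset\ne S\subseteq B$. For $y\in E$ and $z\in S$ we have
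\[
1\le f(z)-f(y)\le\sqrt nK\|y-z\|_2 .
\]
Theorem~\ref{th:Loj} therefore gives $V\ge\eta(\sqrt nK)^{-\nu}$ on $E$, where $\eta$ and $\nu$ depend only on $G$. As $f\ge-K$ on $B$, condition \eqref{eq:F} holds with $\lambda^2=(K+2)(\sqrt nK)^\nu/\eta$.

Write $K^{O(1)}$ for a quantity bounded by a power of $K$ whose exponent depends only on $G$. Since $K\ge3$, such quantities include all constants depending only on $G$ and are closed under sums and products. The functions $\varphi_j$ and $V$ do not depend on $f$, so $\|u_1\|_C,\ldots,\|u_s\|_C$ and $\|F\|_C$ are $K^{O(1)}$. By the chain rule, each $\partial^\beta\sqrt F$ with $\|\beta\|_1\le n+1$ is a fixed polynomial in $F^{-1/2}$, $F$ and the derivatives of $F$ of order at most $n+1$. As $0<F^{-1/2}\le1$ on $B$, also $\|u_0\|_C=K^{O(1)}$. Hence $2N+d+k_0=K^{O(1)}$ by \eqref{eq:N}, and \eqref{eq:deg} proves the claim.
\end{proof}

The estimates of \cite{GS} use the coefficient norm $\|\sum_\alpha h_\alpha Y^\alpha\|:=\max_\alpha|h_\alpha|/\binom{\|\alpha\|_1}{\alpha}$, where the denominator is a multinomial coefficient. Put
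\[
\omega:=\max\{\deg a_1,\ldots,\deg a_m,\deg b\},\qquad H:=\sum_{i=1}^m\|a_i\|+\|b\|.
\]
Part (i) of the next theorem is the polynomial rate $O(k^{-1/\ell})$. Part (ii) is \cite[Theorem~3.10]{GS}. Part (iii) gives \cite[Theorem~3.13]{GS}, with the explicit values $\bar\varepsilon=r$ and any positive $L\ge2\sqrt m\|c\|_2/r$ for the constants there.

\begin{theorem}\label{th:rate}
In addition to the hypotheses of Theorem~\ref{th:conv}, let $\FF\subseteq(-1,1)^m$ and $S\subseteq(-1,1)^n$. There are $\ell,\gamma>0$, depending only on $G$, with the following properties.
\begin{enumerate}
\item[\upshape(i)] For $0<\delta\le1$, we have $0\le p_k^{\sos}-p^*\le2\sqrt m\|c\|_2\,\delta$ whenever
\begin{equation}\label{eq:poly}
k\ge\omega+\Bigl(\frac{6\omega^{n+2}(nR)^\omega H}{\delta r}\Bigr)^\ell .
\end{equation}
\item[\upshape(ii)] Let $\varepsilon>0$ and $\kappa(\varepsilon):=\min\{1,\varepsilon/(4\sqrt m\|c\|_2)\}$, read as $1$ if $c=0$. Then $0\le p_k^{\sos}-p^*\le\varepsilon$ whenever
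\[
k\ge\gamma\exp\Bigl[\Bigl(\frac{\omega^2n^\omega H}{\kappa(\varepsilon)r}\Bigr)^\gamma\Bigr].
\]
\item[\upshape(iii)] If $k>\gamma\exp[(6\omega^3n^{2\omega}H/r)^\gamma]$, then
\[
0\le p_k^{\sos}-p^*\le\frac{2\sqrt m\|c\|_2}{r}\,\varepsilon_k,
\qquad\text{where }\varepsilon_k:=\frac{6\omega^3n^{2\omega}H}{\sqrt[\gamma]{\log(k/\gamma)}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $S\ne\emptyset$ and $\omega\ge1$, since otherwise the nonempty set $\FF$ would be $\RR^m$ or a half-space. For $x\in\FF$, the absolute values of the coefficients of $f_x$ sum to at most
\begin{equation}\label{eq:coef}
H\sum_{\|\alpha\|_1\le\omega}\binom{\|\alpha\|_1}{\alpha}=H\sum_{l=0}^\omega n^l\le2\omega n^\omega H .
\end{equation}
Each monomial of degree at most $\omega$ has $\|Y^\alpha\|_C\le\omega^{n+1}R^\omega$. Thus $\|f_x\|_C\le2\omega^{n+2}(nR)^\omega H$ for all $x\in\FF$, and in particular for the points $x_\delta$. Under \eqref{eq:poly}, Proposition~\ref{prop:deg} and \eqref{eq:mix} give $f_{x_\delta}\in\Qm_k(G)$, so
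\[
p_k^{\sos}\le c^Tx_\delta\le c^Tx+2\sqrt m\|c\|_2\,\delta .
\]
Taking the infimum over $x\in\FF$ proves (i).

The other two parts are weakenings of (i). Put $t:=\omega^2n^\omega H/(\delta r)$. Evaluating $f_{\bar x}$ at a point of $S\subseteq(-1,1)^n$ and using \eqref{eq:coef}, we get $r\le2\omega n^\omega H$, whence $1\le\omega\le2t$. The right-hand side of \eqref{eq:poly} is therefore
\[
\omega+(6t\omega^nR^\omega)^\ell\le2t+\bigl(6t(2t)^nR^{2t}\bigr)^\ell\le e^{C_1t},
\]
with $C_1$ depending only on $G$. Let $\gamma:=\exp(1+C_1^2/4)>2$. Then $C_1t\le C_1^2/4+t^2\le\log\gamma+t^\gamma$, so \eqref{eq:poly} holds as soon as $k\ge\gamma\exp(t^\gamma)$.

For (ii), take $\delta=\kappa(\varepsilon)$. For (iii), take $\delta=\varepsilon_k/r$. The hypothesis on $k$ gives $0<\delta<1$, and $t=\omega^2n^\omega H/\varepsilon_k\le\sqrt[\gamma]{\log(k/\gamma)}$ gives $k\ge\gamma\exp(t^\gamma)$.
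\end{proof}

\begin{remark}
Section~4.2 of \cite{GS} replaces $c^Tx$ by a convex objective $\Phi$. The proof of Theorem~\ref{th:conv} covers this case, because $\Phi(x_\delta)\le\Phi(x)+\delta(\Phi(\bar x)-\Phi(x))$ can take the place of the equality in \eqref{eq:mix}.
\end{remark}

\section{Conclusion}\label{sec:con}

The convergence theorem of Guo and Sun and both of their rate estimates follow from a single truncation of the identity \eqref{eq:idea}. Compactness provides the parameter $\lambda$, which gives convergence. The \L ojasiewicz inequality bounds $\lambda$, which gives a polynomial rate. We have not tried to optimize the exponent $\ell$; sharp degree bounds can be found in \cite{TB,ZG}.

\end{document}
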